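# A Polynomial-Time Depth Filter for $p^{1-\gamma}$ Randomly Placed Cell-wise Outliers of Any Size, Given Any Scatter Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Depth filters either inspect a few variables at a time or reject whole rows. Under strong correlation both strategies can fail, while a search over all sets of cells takes exponential time. Fix $0<\gamma<1$. Let a $p$-variate row have sub-Gaussian tails relative to a given location vector and a given positive definite scatter matrix, and let each cell be exposed to an arbitrary change, independently with probability $p^{-\gamma}$. For large $p$ we construct a polynomial-time filter with the following guarantee. It sets aside at most $p^{1-\delta}$ cells, chosen without looking at the row. With high probability it then corrects $O(p^{1-\gamma})$ cells and recovers the retained part of the row with squared Mahalanobis error $O(p^{1-\gamma}\log p)$. This order is optimal already for independent variables. Neither $\delta>0$ nor the constants depend on the scatter matrix or on the outlying values. The condition number and the size of the outliers affect only the running time, and only logarithmically. As a consequence, every rational linear code in general position with rate $1/2$ can be decoded in polynomial time from about $p^{1-\gamma}$ randomly placed errors.

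## 1 Introduction

A multivariate observation can be spoiled by a few wrong entries, none of which looks unusual by itself. In the independent contamination model of Alqallaf et al. (2009), each of the $p$ cells of a row is hit with probability $\epsilon$. When $k=\epsilon p$ is large almost no row is clean, so a useful method has to find the harmful cells inside each row.

Agostinelli et al. (2015) did this with the univariate filter of Gervini and Yohai (2002), and Leung et al. (2017) added a bivariate filter. Saraceno and Agostinelli (2019) used data depth to define filters of every dimension. They applied those of dimensions $1$, $2$ and $p$, and suggested a longer sequence of dimensions as a further step. This raises a question: can a computationally feasible sequence of filters locate the harmful cells whatever the correlation structure? Depths of low-dimensional margins are not enough, as Section 5.1 shows. Examining all subsets of cells, as considered by Danilov (2010), has exponential cost.

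Raymaekers and Rousseeuw (2021) observed that the problem is difficult even when the scatter matrix $\Sigma$ is known. They rewrote it as a sparse regression with design $\Sigma^{-1/2}$, which connects it with the following results.

- Convex methods succeed under restricted isometry or incoherence (Candès and Tao, 2005; Candès and Plan, 2009). They also succeed when a rescaling brings the design close to such conditions (Kelner et al., 2024). A general scatter matrix need not satisfy these assumptions.
- For worst-case designs and supports there are conditional hardness results (Zhang et al., 2014; Lin et al., 2026).
- Randomly placed errors in noiseless regression can be corrected without conditioning assumptions when the number of observations is a large enough power of the number of unknowns (Diakonikolas et al., 2021). In our setting this corresponds to a scatter matrix of small rank.
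- The closest result is due to Chandrasekaran et al. (2025), who allow every design and a random support. For a contamination of Mahalanobis length $\ell$, their bound on the squared error is of order $\ell k^2$, up to logarithmic factors. It grows with the size of the outliers. For $\ell\ge1$ and $k\ge\sqrt p$ it is no better than the trivial bound $p$.

We remove the dependence on the size of the outliers and allow $k=p^{1-\gamma}$ for every fixed $\gamma\in(0,1)$. We assume that $p$ is large, that a reference location and scatter are given, and that the clean row has sub-Gaussian tails relative to them. The positions of the outliers are random, but their values may be chosen with full knowledge of the row and of the positions. After a vanishing fraction of the cells is set aside at random, our filter corrects $O(k)$ cells and attains the squared error $O(k\log p)$ on the rest, uniformly in $\Sigma$ (Theorem 1).

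The proof has two parts. First, every scatter matrix can be inflated so that conditional dependence between small sets of cells is described by a graph of small degree. On a margin containing almost all variables, the inflation is by a factor of at most two. Second, a convex step removes the accumulated effect of distant outliers, and a local step resolves the outliers that mask each other. Each round of the two steps halves the error, down to the noise level.

Several ingredients have known antecedents. The inflation is in the spirit of Forster (2002) and of the Lewis weight iteration of Cohen and Peng (2015). A small exceptional set of coordinates also appears in Chandrasekaran et al. (2025). The uniform bound in Proposition 3 adapts the method of Talagrand (1990). Decoding random errors cluster by cluster is familiar for codes with a prescribed local structure (Bravyi and Haah, 2013).

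Section 2 gives the model. Section 3 constructs the inflated matrix and its graph. Section 4 defines the filter and proves the main theorem. Section 5 contains two examples, including exact decoding, and Section 6 concludes.

## 2 Filters based on Conditional Half-space Depth

Cells are indexed by $[p]=\{1,\dots,p\}$. For $U\subset[p]$, let $\mathbb R^U$ be the space of vectors vanishing outside $U$, and let $x_U\in\mathbb R^U$ be the restriction of $x$. Fix a location $\mu$ and a positive definite matrix $\Sigma$ with condition number $\kappa$.

Write $\Delta(x)=x^\top\Sigma^{-1}x$, and let $\Delta_U(x)$ be the same quantity computed from the cells in $U$ and the block $\Sigma_{UU}$. By the Schur complement formula,
$$
\Delta_{U^c}(x)=\min_{u\in\mathbb R^U}\Delta(x-u). \tag{1}
$$

**Definition 1.** A random vector $Y$ is *dominated* by $(\mu,\Sigma)$ if
$$
\Pr\{u^\top(Y-\mu)\ge t\,(u^\top\Sigma u)^{1/2}\}\le e^{-t^2/2}\qquad\text{for all }u\ne0,\ t\ge0 .
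$$

**Remark 1.** As in Saraceno and Agostinelli (2019), the reference only has to have heavier tails than the clean data. Ellipticity is not required. For example, a skew-normal density is at most twice the normal density with the same location and scatter parameters. It is therefore dominated by them, because $2\{1-\Phi(t)\}\le e^{-t^2/2}$.

**Definition 2.** Fix $\gamma\in(0,1)$, and put $\epsilon=p^{-\gamma}$ and $k=\epsilon p$. Let $B$ contain each cell independently with probability $\epsilon$. A *contaminated row* is $X=Y+z$, where $z\in\mathbb R^B$ may depend in any way on $Y$ and $B$.

This includes the independent contamination model at any rate up to $\epsilon$.

Our filter uses a normal reference $N(\mu,\Lambda)$, with $\Lambda$ constructed in Section 3. From now on
$$
\langle x,y\rangle=x^\top\Lambda^{-1}y,\qquad \|x\|^2=\langle x,x\rangle,
$$
and $P_U$ is the orthogonal projection onto $\mathbb R^U$ for this inner product. Operator norms refer to the same inner product.

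The vector $P_U(x-\mu)$ is the residual of the cells in $U$ from their regression on the other cells. Under the conditional reference law given the other cells, the half-space depth of the cells in $U$ is
$$
1-\Phi(\|P_U(x-\mu)\|).
$$
The conditional covariance, padded with zeros, is $\Gamma_U(\Lambda)=P_U\Lambda$. It satisfies
$$
u^\top\Gamma_U(\Lambda)u=\min\{v^\top\Lambda v:\ v_U=u_U\},
$$
so it is increasing in $\Lambda$ for the positive semidefinite order.

Fix $K\ge1$; the failure probability will be $p^{-K}$. Set
$$
h=\lceil 2(K+2)/\gamma\rceil,\qquad d=h(h+2),\qquad h'=\lceil 2(d+K+1)/\gamma\rceil,
$$
$$
\eta=10^{-5}d^{-8},\qquad \omega=\frac{\eta}{h'+1},\qquad R=80d^2,\qquad \sigma^2=8\{d\log(5p)+(K+1)\log p\}.
$$
A *tuple* is a nonempty set of at most $d$ cells. There are at most $p^d$ tuples.

The number $\delta\in(0,\gamma/2)$ is chosen in Proposition 3. The letter $C$ denotes constants depending only on $\gamma$ and $K$, and those in Proposition 2 do not involve $\delta$. We assume throughout that $p$ is large in terms of $\gamma$ and $K$.

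Cost is measured in arithmetic operations on real numbers and in second-order cone programs of size at most $p^C$. This is the sense in which we use the words *polynomial time*. We do not track rounding errors.

## 3 A Reference Scatter Matrix with Local Dependence

Choose a prime $p'\in[p,2p]$ and let $q=\lceil p^{-2\delta}p'\rceil/p'$, so that $p^{-2\delta}\le q\le2p^{-2\delta}\le1/8$. Let $f$ be a uniformly random polynomial of degree less than $4d$ over $\mathbb F_{p'}$, and put
$$
S=\{j\in[p]: f(j)\in\{0,\dots,qp'-1\}\}.
$$
The events $\{j\in S\}$ have probability $q$ and are $4d$-wise independent. Expectations over $S$ can be computed exactly in polynomial time.

**Proposition 1.** *At expected cost $p^C\log(2\kappa)$ one can compute from $\Sigma$ a matrix $\Lambda$ and a random set $D$ such that:*

*(a) $\Sigma\preceq\Lambda\preceq2\lambda_{\max}(\Sigma)I$;*

*(b) $\mathbb E\|P_Sw\|^2\le\|w\|^2/2$ for all $w$;*

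*(c) $|D|\le p^{1-\delta}$ and $\Lambda_{D^cD^c}\preceq2\Sigma_{D^cD^c}$, while $\Pr(j\in D)\le p^{-\delta}$ for every $j$.*

**Proof.** Define
$$
\Lambda_0=\Sigma,\qquad \Lambda_{t+1}=\Sigma+4\,\mathbb E\,\Gamma_S(\Lambda_t).
$$
The sequence increases, by monotonicity of $\Gamma_S$. Since $\mathbb E\Gamma_S(aI)=aqI$ and $q\le1/8$, induction gives $\Lambda_t\preceq2\lambda_{\max}(\Sigma)I$.

Stop at the first $t$ with $\Lambda_{t+1}\preceq2\Lambda_t$, and put $\Lambda=\Lambda_t$. Each earlier step at least doubles the determinant, so $t\le p\log_2(2\kappa)$. We obtain (a) and
$$
\Lambda\preceq\Sigma+4\,\mathbb E\Gamma_S(\Lambda)\preceq2\Lambda. \tag{2}
$$
As $\|P_Sw\|^2=w^\top\Lambda^{-1}\Gamma_S(\Lambda)\Lambda^{-1}w$, part (b) follows.

Draw $L=\lceil512\log(4p)\rceil$ independent copies $S_i$ of $S$. The matrices $\Lambda^{-1/2}\Gamma_{S_i}(\Lambda)\Lambda^{-1/2}$ are Euclidean orthogonal projections. The matrix Hoeffding inequality (Tropp, 2012) states that independent centered symmetric $p\times p$ matrices with $G_i^2\preceq I$ satisfy
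$$
\Pr\Big\{\lambda_{\max}\Big(\sum_{i\le L}G_i\Big)\ge t\Big\}\le pe^{-t^2/(8L)}.
$$
Taking $t=L/8$ and using (2), with probability at least $3/4$ we have
$$
\Lambda\preceq\Sigma+\frac4L\sum_i\Gamma_{S_i}(\Lambda)+\frac12\Lambda .
$$
Let $D=\bigcup_iS_i$. The sum vanishes on the block $D^c\times D^c$, so $\Lambda_{D^cD^c}\preceq2\Sigma_{D^cD^c}$.

Also $|D|\le2Lqp\le p^{1-\delta}$ with probability at least $1/2$. Both properties can be checked, and we repeat the draw until they hold. Each attempt succeeds with probability at least $1/4$, so $\Pr(j\in D)\le4Lq\le p^{-\delta}$. ∎

Property (b) limits the number of sets of cells that can depend strongly on a given one.

**Proposition 2.** *(a) Let $\mathcal U$ be a family of nonempty sets of at most $2d$ cells, with repetitions allowed. If each cell lies in at most $a$ members, then*
$$
\sum_{U\in\mathcal U}\|P_Uw\|^2\le4d^2a\,q^{-2d}\|w\|^2\qquad\text{for all }w .
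$$

*(b) One can compute in polynomial time a graph on $[p]$, of degree at most $Cq^{-C}$, such that $\|P_UP_W\|\le\omega$ for all tuples $U,W$ at graph distance at least $2$.*

**Proof.** (a) Split $\mathcal U$ by size and color it greedily. This gives at most $4d^2a$ classes, each consisting of disjoint sets of a common size $i\le2d$.

Fix a class. Let $\lambda$ be the largest eigenvalue of $\sum_UP_U$ over the class, with unit eigenvector $w$. Put
$$
v=\sum_U\mathbf 1\{U\subset S\}P_Uw\in\mathbb R^S .
$$
The indicators are pairwise independent with mean $\pi=q^i$. Hence $\mathbb Ev=\pi\lambda w$ and $\mathbb E\|v\|^2\le\pi^2\lambda^2+\pi\lambda$. By Cauchy–Schwarz and Proposition 1(b),
$$
(\pi\lambda)^2=(\mathbb E\langle v,P_Sw\rangle)^2\le\tfrac12(\pi^2\lambda^2+\pi\lambda).
$$
Thus $\lambda\le1/\pi\le q^{-2d}$. Summing over the classes proves (a).

(b) Call two disjoint sets *linked* if $\|P_UP_W\|>\omega_0:=\omega/(2d)$. Define *clusters* recursively. Singletons are clusters, and the union of two linked clusters is a cluster if it has at most $2d$ cells. Join two cells by an edge if they belong to a common cluster.

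Let $a_i$ be the largest number of clusters of size at most $i$ through one cell, so that $a_1=1$. Apply (a) to an orthonormal basis of $\mathbb R^U$. This shows that a cluster $U$ is linked to at most $8d^3\omega_0^{-2}q^{-2d}a_{i-1}$ clusters of size at most $i-1$. Therefore
$$
a_i\le a_{i-1}+8d^3\omega_0^{-2}q^{-2d}a_{i-1}^2\qquad(2\le i\le2d),
$$
and the degree is at most $2d\,a_{2d}\le Cq^{-C}$.

Let $U,W$ be tuples at distance at least $2$. Starting from singletons, merge linked parts of $U$ until none remain, and do the same in $W$. All parts are clusters. No part of $U$ is linked to a part of $W$, since that would create an edge between $U$ and $W$.

Write $u\in\mathbb R^U$ as $\sum u_i$ according to the parts. Then $\|u\|^2\ge(1-d\omega_0)\sum\|u_i\|^2$, so $\sum\|u_i\|\le\sqrt{2d}\,\|u\|$. The same holds for $w\in\mathbb R^W$. Hence $|\langle u,w\rangle|\le2d\omega_0\|u\|\|w\|=\omega\|u\|\|w\|$. ∎

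Distances, diameters and components now refer to this graph. Let $N(j,r)$ and $N(Z,r)$ be the sets of cells within distance $r$ of a cell $j$ and of a set $Z$. Write $U\sim W$, and call the two sets *adjacent*, if their distance is at most $1$.

If $u$ and $w$ are supported on non-adjacent tuples, then $\|u+w\|^2\ge(1-\omega^2)\|u\|^2$. In particular,
$$
\|u\|\le2\|u+w\|. \tag{3}
$$

Many distant outliers can still have a large joint effect on a tuple. The next result controls this effect near $B$. An *array* is a collection $x=(x^U)$, indexed by tuples, with $x^U\in\mathbb R^U$. Put $\|x\|_1=\sum_U\|x^U\|$. Let $\mathcal W_j$ be the family of tuples contained in $N(j,R)$.

**Definition 3.** The set $B$ is *regular* if $|B|\le2k$, every ball of radius $R$ contains at most $h$ cells of $B$, and
$$
\sum_{j\in B}\max_{W\in\mathcal W_j}\Big\|P_W\sum_{U\sim W}x^U\Big\|\le\eta\|x\|_1+5dk\tau \tag{4}
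$$
for every array $x$ and every $\tau$ such that $\|P_W\sum_Ux^U\|\le\tau$ for all tuples $W$.

**Proposition 3.** *If $\delta=\delta(\gamma,K)>0$ is small enough, then $B$ is regular with probability at least $1-3p^{-K-1}$.*

**Proof.** Put $Q=p^{\min(\gamma,1-\gamma)/20}$, so that $\epsilon\le Q^{-20}$ and $k\ge Q^{20}$. By Proposition 2, the quantities
$$
|N(j,R+1)|,\qquad 2d|\mathcal W_j|,\qquad \sum_{l\in[p]}\sum_{W\in\mathcal W_l}\|P_WP_U\|^2
$$
are at most $Cq^{-C}$, uniformly in the cell $j$ and the tuple $U$. Choose $\delta$ so that they are at most $Q$.

For a tuple $U$, let $J_U$ consist of $N(U,R+1)$ and of all $j$ with $\max_{W\in\mathcal W_j}\|P_WP_U\|>Q^{-2}$. Then $|J_U|\le2Q^5\le p^{\gamma/2}$.

A set of at most $p^{\gamma/2}$ cells contains $i$ or more cells of $B$ with probability at most $p^{-\gamma i/2}$. Hence, outside an event of probability $2p^{-K-1}$, every ball of radius $R$ contains at most $h$ cells of $B$, and $|B\cap J_U|\le h'$ for all $U$. Moreover, $\Pr(|B|>2k)\le e^{-k/3}$.

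Define
$$
m_j(x)=\sum_{U:\,j\in J_U}\|x^U\|,\qquad f_j(x)=\sum_{U:\,j\notin J_U}x^U .
$$
If $W\in\mathcal W_j$ and $U\sim W$, then $j\in J_U$. So for $(x,\tau)$ as in Definition 3,
$$
\Big\|P_W\sum_{U\sim W}x^U\Big\|\le\tau+\omega\,m_j(x)+\|P_Wf_j(x)\| . \tag{5}
$$

List orthonormal bases of the spaces $\mathbb R^W$, $W\in\mathcal W_j$, together with their negatives. Pad the list with zeros and call it $g_{ja}$, $1\le a\le\lfloor Q\rfloor$. Put
$$
\psi_{ja}(x,\tau)=\{\langle g_{ja},f_j(x)\rangle-\tau\}^+ .
$$
Then
$$
\max_{W\in\mathcal W_j}\|P_Wf_j(x)\|\le\sqrt d\,\Big(\tau+\sum_a\psi_{ja}(x,\tau)\Big). \tag{6}
$$

In what follows, suprema are over pairs $(x,\tau)$ as in Definition 3 with $\|x\|_1+k\tau\le1$. On this compact set,
$$
0\le\psi_{ja}\le\min\{Q^{-2},m_j(x)\},\qquad \sum_{j\in[p]}m_j(x)\le2Q^5 .
$$
The bound by $m_j(x)$ holds because $\langle g_{ja},\sum_Ux^U\rangle\le\tau$.

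Let $\varsigma_j$ be independent random signs. The contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) gives $\mathbb E\sup|\sum\varsigma_jt_j^+|\le2\,\mathbb E\sup|\sum\varsigma_jt_j|$ over any bounded set of vectors $t$. Combining it with symmetrization, for each $a$ we get
$$
\mathbb E\sup\sum_{j\in B}\psi_{ja}
\le2\epsilon Q^5+4\,\mathbb E\max_U\Big\|\sum_{j\in B\setminus J_U}\varsigma_jP_Ug_{ja}\Big\|+\frac4k\,\mathbb E\Big|\sum_{j\in B}\varsigma_j\Big| .
$$
The last term is at most $4k^{-1/2}$. The middle sum consists of independent centered vectors of norm at most $Q^{-2}$, with total variance at most $\epsilon Q$. Apply Bernstein's inequality to their orthonormal coordinates, of which there are at most $dp^d$ over all $U$. The middle term is then at most $C(\sqrt{\epsilon Q\log p}+Q^{-2}\log p)$.

Summing over $a$, we find that
$$
\Psi:=Q\,\sup\sum_{j\in B}\sum_a\psi_{ja}
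$$
satisfies $\mathbb E\Psi\le C\log p$. This variable is a supremum of sums of independent terms in $[0,1]$, so it is self-bounding. By Boucheron et al. (2013, Theorem 6.12),
$$
\Pr(\Psi\ge\mathbb E\Psi+t)\le\exp\{-t^2/(2\mathbb E\Psi+2t/3)\}.
$$
Hence $\sqrt d\,\Psi/Q\le\omega$, except with probability $e^{-Q/C}$.

On the intersection of these events, (5), (6) and homogeneity bound the left side of (4) by
$$
2k(1+\sqrt d)\tau+\omega h'\|x\|_1+\omega(\|x\|_1+k\tau)\le\eta\|x\|_1+5dk\tau .
$$
The exceptional probabilities add up to at most $3p^{-K-1}$. ∎

## 4 A Filter for Outliers of Arbitrary Size

The filter maintains an estimate $v$ of $z$, with support $T$. Call $v$ *scattered* if every ball of radius $15d^2$ contains at most $h(h+1)$ cells of $T$. The restrictions $v_i$ of $v$ to the components of $T$ are its *pieces*.

In Propositions 4 and 5 we assume that $B$ is regular, that $v$ is scattered, and that
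$$
\|P_W(Y-\mu)\|\le\sigma\qquad\text{for all tuples }W. \tag{7}
$$
Every ball of radius $15d^2$ then contains at most $d$ cells of $B\cup T$. Consequently, each component $A$ of $B\cup T$ is a tuple of diameter less than $d$, and a tuple is adjacent to at most $d^2$ components.

Call a component *genuine* if it meets $B$. Any other component is the support of a single piece. We measure the error of $v$ on genuine components only:
$$
\rho(v)=\sum_{A\text{ genuine}}\|(z-v)_A\| .
$$

### 4.1 A convex step

Put $M=8d^3$. Over numbers $\alpha_i\in[0,1]$ and arrays $e$, minimize
$$
\sum_i\alpha_i\|v_i\|+M\|e\|_1 \tag{8}
$$
subject to
$$
\Big\|P_W\Big(X-\mu-\sum_i\alpha_iv_i-\sum_Ue^U\Big)\Big\|\le\sigma\qquad\text{for all tuples }W .
$$
The constraint asks every tuple of the corrected row to have conditional depth at least $1-\Phi(\sigma)$. It is a group version of the constraint of Candès and Tao (2007). The first term of (8) rewards the removal of pieces that were introduced by mistake.

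Let $(\hat\alpha,\hat e)$ be a minimizer, and define
$$
\bar v=\sum_i\hat\alpha_iv_i,\qquad \phi_W=P_W\sum_{U\sim W}\hat e^U .
$$
For the analysis, put $w=z-\bar v$ and
$$
\mathcal E=\|\hat e\|_1+\sum_A\|w_A\|,\qquad r_j=\max_{W\in\mathcal W_j}\Big\|\phi_W-P_W\sum_{A\sim W}w_A\Big\| ,
$$
where $A$ runs over all components of $B\cup T$.

**Proposition 4.** *Under the assumptions above,*
$$
\mathcal E\le360d^5\{\rho(v)+\sigma k\},\qquad \sum_{j\in B}r_j\le\eta\mathcal E+10d\sigma k,\qquad \Big\|\bar v+\sum_U\hat e^U-z\Big\|^2\le2\sigma\mathcal E .
$$

**Proof.** Let $x$ be the array obtained from $\hat e$ by subtracting $w_A$ at the index $A$, for each component $A$. Then $\|x\|_1\le\mathcal E$ and $\sum_Ux^U=\bar v+\sum_U\hat e^U-z$. By feasibility and (7), $\|P_W\sum_Ux^U\|\le2\sigma$ for every $W$.

The second claim is now (4). The third follows from
$$
\Big\|\sum_Ux^U\Big\|^2=\sum_W\Big\langle x^W,P_W\sum_Ux^U\Big\rangle\le2\sigma\|x\|_1 .
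$$

For the first claim, write $E=\|\hat e\|_1$ and $\rho=\rho(v)$. Let $\bar\rho$ and $J$ be the sums of $\|w_A\|$ over the genuine and the other components, respectively. Thus $\mathcal E=E+\bar\rho+J$. We compare the minimizer with two points that leave the residual $Y-\mu$ and are therefore feasible.

For the first point, keep $\alpha_i=\hat\alpha_i$ inside genuine components and set $\alpha_i=0$ elsewhere. Take $e^A=w_A$ for genuine $A$, with all other entries zero. Optimality gives $J+ME\le M\bar\rho$, hence
$$
\mathcal E\le(M+1)\bar\rho . \tag{9}
$$

The only component adjacent to $A$ is $A$ itself. So $\|\phi_A-w_A\|\le r_j$ whenever $j\in A\cap B$. Also $\sum_A\|\phi_A\|\le d^2E$. It follows that $\bar\rho\le d^2E+\eta(M+1)\bar\rho+10d\sigma k$. Since $\eta(M+1)\le1/2$,
$$
\bar\rho\le2d^2E+20d\sigma k . \tag{10}
$$

For the second point, set $\alpha_i=1$ inside genuine components and $\alpha_i=0$ elsewhere. Take $e^A=(z-v)_A$ for genuine $A$. Optimality gives
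$$
ME\le M\rho+\sum_i(1-\hat\alpha_i)\|v_i\| ,
$$
where the sum is over pieces inside genuine components.

A component $A$ contains at most $d$ pieces, and by (3) each satisfies $(1-\hat\alpha_i)\|v_i\|\le2\|(v-\bar v)_A\|$. The sum is therefore at most $2d(\rho+\bar\rho)$. Using (10) and $M=8d^3$, we get $E\le3\rho+10\sigma k$. Then (10) gives $\bar\rho\le40d^2(\rho+\sigma k)$, and (9) completes the proof. ∎

### 4.2 A local $d$-variate step

The array $\hat e$ may involve every cell. We use $\bar v$ and the vectors $\phi_W$ to build a new scattered estimate $v'$.

1. *Scores.* The score of a cell $l$ is the maximum of $\|\phi_W\|$ over tuples $W\subset N(l,d)$. If $l$ lies in the support of a piece $v_i$, include $\hat\alpha_i\|v_i\|$ in this maximum.

2. *Zones.* For each $t>0$, group the cells of score at least $t$ into classes, joining cells at distance at most $2d$. Among all classes of diameter at most $14d^2$, over all $t$, the maximal ones under inclusion are the *zones*.

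3. *Fits.* For a zone $Z$, let $\bar v^Z$ be the sum of the terms $\hat\alpha_iv_i$ for which the support of $v_i$ meets $Z$. Among vectors $y$ supported on at most $h$ cells of $N(Z,d)$, let $y^Z$ minimize
$$
\operatorname{mis}_Z(y)=\max_{\text{tuples }W\subset N(Z,d)}\|P_W(y-\bar v^Z)-\phi_W\| .
$$
This takes one cone program for each possible support.

4. *Thinning.* Order the zones by decreasing $\|y^Z\|$. Drop a zone if at least $h+1$ zones within distance $32d^2$ of it precede it. Let $v'$ be the sum of $y^Z$ over the remaining zones.

**Proposition 5.** *The vector $v'$ is always scattered. Under the assumptions of Proposition 4,*
$$
\rho(v')\le\tfrac12\rho(v)+641d^4\sigma k .
$$

**Proof.** Distinct zones are more than $2d$ apart. Otherwise the zone with the larger threshold would be contained in the other, contradicting maximality.

If a ball of radius $15d^2$ meets the supports of two fits, their zones are within distance $32d^2$. The ball therefore meets at most $h+1$ retained fits, each with at most $h$ cells. Thus $v'$ is scattered.

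Each component $A$ of $B\cup T$ meets at most one zone. Let $z^Z$ be the sum of $z_A$ over the components meeting $Z$. Fix $j\in B$ and put
$$
\theta_j=r_j+\omega\sum_{A\subset N(j,R)}\|w_A\| .
$$

*Claim 1. Every cell $l\in N(j,70d^2)$ with score greater than $r_j$ lies in a zone.*

Consider a cell of $N(l,7d^2)$ with score greater than $r_j$. By the definition of $r_j$, it is within distance $d+1$ of $B\cup T$. Only cells $b$ of $B\cup T$ inside $N(l,15d^2)$ can play this role, and there are at most $d$ of them.

Suppose that a chain of cells with score greater than $r_j$, with steps at most $2d$, starts at $l$ and leaves $N(l,7d^2)$. Then every integer in $[0,7d^2]$ belongs to one of the intervals
$$
[\operatorname{dist}(l,b)-d-1,\ \operatorname{dist}(l,b)+3d+1].
$$
These contain at most $d(4d+3)\le7d^2$ integers in total, a contradiction. So the class of $l$, at the threshold equal to its score, has diameter at most $14d^2$. This proves the claim.

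It follows that a component $A\subset N(j,70d^2)$ meeting no zone satisfies
$$
\|w_A\|\le\|\phi_A\|+r_j\le2r_j,\qquad \|z_A\|\le\|w_A\|+\|\bar v_A\|\le(d+2)r_j . \tag{11}
$$

*Claim 2. If a zone $Z$ is within distance $50d^2$ of $j$, then $\|y^Z-z^Z\|\le8d^2\theta_j$.*

We have $N(Z,2d)\subset N(j,70d^2)$, and this set meets no other zone. The vector $z^Z$ is supported on at most $h$ cells of $N(Z,d)$, so it is a candidate in Step 3. For a tuple $W\subset N(Z,d)$, the vector $P_W(z^Z-\bar v^Z)-\phi_W$ has four contributions.

- The difference between $\phi_W$ and $P_W\sum_{A\sim W}w_A$ has norm at most $r_j$.
- Some pieces lie in components meeting $Z$ without meeting $Z$ themselves. There are at most $d$ of them, since $N(Z,d)$ lies in a ball of radius $15d^2$. By Claim 1, each has $\hat\alpha_i\|v_i\|\le r_j$.
- At most $d^2$ components are adjacent to $W$ without meeting $Z$. They lie in $N(Z,2d)$, and by (11) each contributes at most $2r_j$.
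- A component that meets $Z$ but is not adjacent to $W$ contributes at most $\omega\|w_A\|$.

Hence $\operatorname{mis}_Z(y^Z)\le\operatorname{mis}_Z(z^Z)\le4d^2\theta_j$. Since $2h\le d$, one tuple $W\subset N(Z,d)$ contains the supports of both $y^Z$ and $z^Z$. The triangle inequality at this $W$ proves the claim.

*Claim 3. If a zone $Z$ within distance $2d$ of $j$ is dropped, then $\|z^Z\|\le16d^2\theta_j$.*

There are $h+1$ zones $Z'$ within distance $50d^2$ of $j$ with $\|y^{Z'}\|\ge\|y^Z\|$. Their vectors $z^{Z'}$ have disjoint supports in $B\cap N(j,R)$, so one of them is zero. Applying Claim 2 to that zone and to $Z$ proves the claim.

Now write
$$
z-v'=\sum_{Z\text{ retained}}(z^Z-y^Z)+\sum_{Z\text{ dropped}}z^Z+\sum_{A\text{ meeting no zone}}z_A .
$$
Let $T'$ be the support of $v'$, and let $A'$ be the component of $B\cup T'$ containing $j$. Each term is supported in $B\cup T'$, and each cell belongs to the support of at most two terms. So at most $2d$ terms meet $A'$.

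Each such term is supported on a tuple. By (11) and Claims 2 and 3, its norm is at most $16d^2\theta_j$. By (3), restriction to $A'$ at most doubles this norm. Therefore
$$
\|(z-v')_{A'}\|\le64d^3\theta_j .
$$

A component $A$ lies in $N(j,R)$ for at most $h$ cells $j\in B$, and $h\omega\le\eta$. Proposition 4 then gives
$$
\rho(v')\le64d^3\sum_{j\in B}\theta_j\le64d^3(2\eta\mathcal E+10d\sigma k)\le\tfrac12\rho(v)+641d^4\sigma k . \qquad∎
$$

### 4.3 The complete filtering procedure

Compute $\Lambda$, $D$ and the graph. Starting from $v=0$, apply the steps of Sections 4.1 and 4.2 for
$$
\big\lceil\log_2\{2\kappa p^2(1+\|X-\mu\|)\}\big\rceil
$$
rounds. Then solve (8) once more.

Keep the terms $\hat\alpha_iv_i$ of norm greater than $\sigma$. List the remaining nonzero terms $\hat\alpha_iv_i$ and $\hat e^U$ as $u_1,u_2,\dots$, and put $H=\sum_a\|u_a\|$.

We replace their sum by a sparse vector, using Maurey's sampling argument (Pisier, 1981). Average $\lceil k\rceil$ independent vectors, each equal to $Hu_a/\|u_a\|$ with probability $\|u_a\|/H$. If the list is empty, use zero. The mean squared distance of this average from $\sum_au_a$ is at most $H^2/k$. Repeat the draw until the squared distance is at most $2H^2/k$.

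Let $\hat z$ be this average plus the kept terms. The corrected row is $\hat Y=X-\hat z$, and the flagged set is $F=D\cup\operatorname{supp}\hat z$.

**Theorem 1.** *Let $\gamma\in(0,1)$ and $K\ge1$. There are $\delta>0$, $C$ and $p_0$, depending only on $\gamma$ and $K$, with the following property. Let $p\ge p_0$, let $\mu$ and a positive definite $\Sigma$ be given, let $Y$ be dominated by $(\mu,\Sigma)$, and let $X$ be contaminated as in Definition 2, with $k=p^{1-\gamma}$. Then, with probability at least $1-p^{-K}$:*

*(a) $|D|\le p^{1-\delta}$, and $\hat z$ has at most $Ck$ nonzero cells;*

*(b) the corrected row and the unflagged cells satisfy*
$$
\Delta_{D^c}(\hat Y-Y)\le Ck\log p,\qquad \Delta_{F^c}(X-Y)\le Ck\log p;
$$

*(c) if $\tilde Y$ is obtained from $\hat Y$ by imputing the cells in $D$ with their conditional mean under $N(\mu,\Sigma)$, then $\Delta(\tilde Y-Y)\le Cp^{1-\delta}$.*

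*The set $D$ is independent of the row. The expected cost is at most $p^C\log\{2\kappa(1+\Delta(X-\mu))\}$.*

**Proof.** Put $\xi=Y-\mu$. Since $\Sigma\preceq\Lambda$, domination gives $\Pr(\langle g,\xi\rangle\ge t)\le e^{-t^2/2}$ whenever $\|g\|=1$. For a tuple $W$, the unit sphere of $\mathbb R^W$ has a $1/2$-net with at most $5^d$ points. So (7) fails with probability at most $(5p)^de^{-\sigma^2/8}=p^{-K-1}$. Assume that (7) holds and that $B$ is regular.

The condition number of $\Lambda$ is at most $2\kappa$, so $\|x_U\|\le\sqrt{2\kappa}\,\|x\|$ for all $x$ and $U$. By (7),
$$
\|\xi\|^2=\sum_j\langle\xi,\xi_{\{j\}}\rangle\le\sigma p\sqrt{2\kappa}\,\|\xi\| .
$$
Consequently
$$
\rho(0)\le p\sqrt{2\kappa}\,\|z\|\le2\kappa p^2\sigma(1+\|X-\mu\|).
$$
By Proposition 5, the last iterate has $\rho(v)\le C\sigma k$. By Proposition 4, the final convex step satisfies
$$
\mathcal E\le C\sigma k,\qquad \Big\|\bar v+\sum_U\hat e^U-z\Big\|^2\le C\sigma^2k .
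$$

Genuine components contain at most $2dk$ pieces. The other terms $\hat\alpha_iv_i$ have total norm at most $\mathcal E$. Hence at most $Ck$ terms are kept, and $H\le C\sigma k$. This proves (a) and gives $\|\hat z-z\|^2\le C\sigma^2k$.

By Proposition 1(c), and by (1) applied to $\Lambda$,
$$
\Delta_{D^c}(\hat Y-Y)=\Delta_{D^c}(z-\hat z)\le2\|z-\hat z\|^2\le Ck\log p .
$$
Since $\hat z$ vanishes on $F^c\subset D^c$, (1) also gives the second bound in (b).

Let $\Pi$ be the projection onto $\mathbb R^D$ that is orthogonal for $\Delta$. Then
$$
\tilde Y-Y=(I-\Pi)(\hat Y-Y)-\Pi\xi,\qquad \Delta(\tilde Y-Y)=\Delta_{D^c}(\hat Y-Y)+\Delta(\Pi\xi).
$$
As $D$ is independent of $\xi$, the net argument gives $\Delta(\Pi\xi)\le8\{|D|\log5+(K+1)\log p\}$, except with probability $p^{-K-1}$. Since $\delta<\gamma$, this proves (c).

The failure probabilities add up to at most $5p^{-K-1}\le p^{-K}$. Each round costs at most $p^C$, and Proposition 1 bounds the cost of the preparation. ∎

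**Remark 2.** The order of the first bound in (b) cannot be improved. Take $\Sigma=I$, a normal $Y$ independent of $B$, and $z=a\mathbf 1_B$ with $a^2=\gamma\log p$. With $\varphi$ the standard normal density, any estimator has mean squared error at least
$$
\frac{a^2}4\int\min\{\epsilon\varphi(t-a),(1-\epsilon)\varphi(t)\}\,dt\ge\frac{a^2\epsilon}8
$$
on each cell. Over $D^c$ this sums to a constant multiple of $k\log p$. Estimates of $z_j$ may be truncated to $[0,a]$, so an event of probability $p^{-K}$ cannot account for this error.

**Remark 3.** For a sample of at most $p^{K-1}$ rows, the theorem holds for all rows at once with probability at least $1-1/p$. If $D$ is redrawn for each row, its cells are missing completely at random. By Proposition 1(c), each variable is then set aside in an expected fraction of at most $p^{-\delta}$ of the rows.

## 5 Examples

### 5.1 Outliers hidden from all margins up to dimension $p/2$

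Let $p$ be even. Let $V$ be a subspace of dimension $p/2$ in which no nonzero vector has $p/2$ or more zero coordinates; a generic subspace has this property. Let $\Pi_V$ be the Euclidean projection onto $V$, and take
$$
\Sigma=\Pi_V+tI,\qquad Y\sim N(0,\Sigma),\qquad z=t^{1/4}\mathbf 1_B ,
$$
with $Y$ independent of $B$.

Every principal submatrix of $\Pi_V$ of order at most $p/2$ is nonsingular. Hence, as $t\to0$, the marginal half-space depths of all sets of at most $p/2$ cells converge jointly to limits that do not depend on $B$. Larger margins may reveal the contamination, but flagging one of them discards more than half of the row.

The contamination is nevertheless severe. Suppose that $F$ misses a cell of $B$ and $|F\cup B|\le p/2$. Then $\mathbf 1_B\notin V+\mathbb R^F$, and (1) shows that $\Delta_{F^c}(z)$ grows at least like $t^{-1/2}$. Theorem 1 is uniform in $t$. So for small $t$ our filter flags every cell of $B$, with probability at least $1-p^{-K}$.

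### 5.2 Exact recovery for an arbitrary matrix

**Corollary 1.** *Let $\gamma,K,\delta$ and $B$ be as in Theorem 1, with $p$ large. Let $G$ be an $n\times p$ matrix and let $z\in\mathbb R^B$. Assume that their entries are rational numbers of at most $b$ bits, with $G$ and $b$ fixed before $B$ is drawn.*

*With probability at least $1-p^{-K}$ over $B$, the following holds for all such $z$. From $G$, $b$ and $Gz$ one can compute a vector $u$ with $Gu=Gz$ and at most $2p^{1-\delta}$ nonzero entries, at expected cost polynomial in $n,p,b$. If every set of at most $3p^{1-\delta}$ columns of $G$ is linearly independent, then $u=z$.*

**Proof.** Write $|\cdot|$ for the Euclidean norm. There is a number $L\ge1$, with $\log L$ a fixed polynomial in $n,p,b$, that has two properties. First, $|z|\le L$. Second, the distance from $Gz$ to the span of any set of columns of $G$ is either zero or at least $1/L$. The second property holds because the squared distance is a ratio of rational Gram determinants.

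Apply the filter with
$$
\mu=0,\qquad \Sigma^{-1}=(pL)^2G^\top G+L^{-2}I,
$$
and with $X$ the solution of $GX=Gz$ of least Euclidean norm. Then $Y=X-z$ lies in the kernel of $G$ and $|Y|\le L$. Hence $\|Y\|^2\le\Delta(Y)\le1$, and (7) holds.

Parts (a) and (b) of Theorem 1 used only (7) and the regularity of $B$. So if $B$ is regular, then $|F|\le2p^{1-\delta}$, and by (1) some $u_0\in\mathbb R^F$ satisfies
$$
(pL)^2|G(z-u_0)|^2\le Ck\log p<p^2 .
$$
Thus $Gz$ lies in the span of the columns indexed by $F$, and $u$ is found by solving a linear system. The last assertion follows from $|F\cup B|\le3p^{1-\delta}$. ∎

In particular, take $n=p/2$ and suppose that every $n$ columns of $G$ are linearly independent. The corollary decodes the code $\ker G$ from about $p^{1-\gamma}$ randomly placed errors with adversarial values. No incoherence, conditioning or algebraic structure is required.

## 6 Conclusions

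We considered a given reference that dominates the clean data, and contamination at rate $p^{-\gamma}$ in random positions. In this setting, neither ill-conditioning nor the size of the outliers prevents filtering in polynomial time. Conditional depths of tuples of bounded size are enough, once the scatter matrix has been inflated. Outside a vanishing fraction of cells, the error has the order that is unavoidable even for independent variables.

The result is theoretical. The exponent $\delta$ given by the proof is very small, and the degree of the polynomial cost grows as $\gamma\to0$. We have not treated a contamination rate that stays constant as $p$ grows, or the estimation of the reference from contaminated rows. It also remains open whether the error $O(k\log p)$ can be attained in polynomial time on the whole row, without setting aside $D$.

## References

Agostinelli, C., Leung, A., Yohai, V. J. and Zamar, R. H. (2015). Robust estimation of multivariate location and scatter in the presence of cellwise and casewise contamination. *TEST* 24, 441–461.

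Alqallaf, F., Van Aelst, S., Yohai, V. J. and Zamar, R. H. (2009). Propagation of outliers in multivariate data. *Ann. Statist.* 37, 311–331.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Bravyi, S. and Haah, J. (2013). Quantum self-correction in the 3D cubic code model. *Phys. Rev. Lett.* 111, 200501.

Candès, E. J. and Plan, Y. (2009). Near-ideal model selection by $\ell_1$ minimization. *Ann. Statist.* 37, 2145–2177.

Candès, E. J. and Tao, T. (2005). Decoding by linear programming. *IEEE Trans. Inform. Theory* 51, 4203–4215.

Candès, E. J. and Tao, T. (2007). The Dantzig selector: statistical estimation when $p$ is much larger than $n$. *Ann. Statist.* 35, 2313–2351.

Chandrasekaran, G., Meka, R. and Stavropoulos, K. (2025). Sparse linear regression is easy on random supports. arXiv:2511.06211.

Cohen, M. B. and Peng, R. (2015). $\ell_p$ row sampling by Lewis weights. *Proc. STOC*.

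Danilov, M. (2010). *Robust Estimation of Multivariate Scatter in Non-Affine Equivariant Scenarios*. PhD thesis, University of British Columbia.

Diakonikolas, I., Park, J. and Tzamos, C. (2021). ReLU regression with Massart noise. *Proc. NeurIPS*.

Forster, J. (2002). A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. System Sci.* 65, 612–625.

Gervini, D. and Yohai, V. J. (2002). A class of robust and fully efficient regression estimators. *Ann. Statist.* 30, 583–616.

Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2024). Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. arXiv:2402.15409.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Leung, A., Yohai, V. J. and Zamar, R. H. (2017). Multivariate location and scatter matrix estimation under cellwise and casewise contamination. *Comput. Statist. Data Anal.* 111, 59–76.

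Lin, H., Mirrokni, V. and Woodruff, D. P. (2026). The condition-number barrier in sparse least squares. arXiv:2608.02588.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique.

Raymaekers, J. and Rousseeuw, P. J. (2021). Handling cellwise outliers by sparse regression and robust covariance. *J. Data Sci. Stat. Vis.* 1. arXiv:1912.12446.

Saraceno, G. and Agostinelli, C. (2019). Robust multivariate estimation based on statistical depth filters. arXiv:1909.04325.

Talagrand, M. (1990). Embedding subspaces of $L_1$ into $\ell_1^N$. *Proc. Amer. Math. Soc.* 108, 363–369.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 389–434.

Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. *Proc. COLT*.
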